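# On the Local Speed and Global Convergence of the Iterative Algorithm for a System of Bilinear Equations

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask whether the iterative algorithm for bilinear least squares can fail globally if it is fast near the solution, whatever the solution is. The cost is either the large-sample cost or a noise-free finite-sample cost, and the inputs are assumed to identify every true value. If the local rate per step is below 1/9 at all true values, there is no spurious local minimum and the algorithm converges to the true value from almost every initial estimate. The constant 1/9 is sharp. Local speed also forces a restricted isometry property in suitable coordinates, with constants independent of the dimensions. When the rate is small enough, a suitable Gaussian initial estimate needs only logarithmically many steps. Finite termination for all true values characterizes Kronecker input covariances, and for a single true value we find the longest possible finite run from generic initial estimates.**

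## I. INTRODUCTION

Consider the bilinear equations

$$y^TA(i)x=d_i,\qquad d_i=y^{*T}A(i)x^*+v_i,\qquad i=1,\dots,N,$$

where $x\in\mathbf R^m$, $y\in\mathbf R^n$ and $m,n\ge2$. The usual way to minimize the squared error is to solve for $y$ and $x$ in turn [10]. This can fail [12]. For certain random inputs, however, Bai and Liu [3], following [2], showed that it reaches the true value in one step as $N\to\infty$. They also remarked that the method is fast in the cases where it does converge. We ask the converse question: *does being fast near the solution force the method to converge?*

Put $M^*=y^*x^{*T}\ne0$. Let $\langle M,M'\rangle$ be the average over $i$ of $\operatorname{tr}(A(i)^TM)\operatorname{tr}(A(i)^TM')$, and let $\|M\|^2=\langle M,M\rangle$. We study

$$J(x,y)=\|yx^T-M^*\|^2.\tag{I.1}$$

This is the cost for finite $N$ without noise. Up to the noise variance, it is also the limiting cost of [3]. Throughout, we assume

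$$\|M\|>0\quad\text{for all } M\ne0 \text{ of rank at most two}.\tag{I.2}$$

Equivalently, noise-free data determine every true value. The condition $\Phi_1>0$ of [3] implies (I.2). Orthogonality of matrices refers to $\langle\cdot,\cdot\rangle$, while $|\cdot|$ denotes the Euclidean or operator norm.

Define $T$ and the symmetric matrices $G(x)$, $H(y)$ by

$$y^TTx=\langle yx^T,M^*\rangle,\qquad y^TG(x)y=x^TH(y)x=\|yx^T\|^2.$$

The two partial minimizers of $J$ are

$$Y(x)=G(x)^{-1}Tx,\qquad X(y)=H(y)^{-1}T^Ty.$$

From $w_0\in\mathbf R^m$, the algorithm computes $w_1=Y(w_0)$, $w_2=X(w_1)$, and so on. Its estimates of $M^*$ are

$$M_1=w_1w_0^T,\quad M_2=w_1w_2^T,\quad M_3=w_3w_2^T,\ \dots$$

This is algorithm (III.14) of [3], whose normalization does not affect the products. Each application of $X$ or $Y$ is a *solve*, and two solves make a *step*. We call $w_0$ *admissible* if $Tw_0\ne0$. Almost every $w_0$ is admissible. For such a $w_0$ the cost falls below $\|M^*\|^2$ at once, so no $w_t$ vanishes.

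One step induces a smooth rational map $S$ on the set of admissible directions. At a stationary point with $yx^T\neq0$, the derivative of $X\circ Y$ is

$$J_{xx}^{-1}J_{xy}J_{yy}^{-1}J_{yx}.\tag{I.3}$$

This operator fixes $x$, and is self-adjoint and nonnegative for the inner product $J_{xx}$. The derivative of $S$ is its restriction to the orthogonal complement of $x$.

For $M=yx^T\ne0$, let

$$\mathcal X_M=\{y\xi^T:\xi\in\mathbf R^m\}\cap M^\perp,\qquad \mathcal Y_M=\{\eta x^T:\eta\in\mathbf R^n\}\cap M^\perp,$$

and let $\tau(M)$ be the cosine of the smallest angle between these spaces. At the true value, (I.3) is a product of two orthogonal projections, and the derivative of $S$ has spectral radius $\tau(M^*)^2$. This description of the local rate is standard; see [11]. Set

$$\tau=\max_M\tau(M),\qquad \rho=\tau^2,\qquad \kappa=\frac{1+\tau}{1-\tau}.$$

Thus $\rho$ is the worst local rate per step over all true values. By (I.2) and compactness, $\rho<1$. Our main result is that $\rho<1/9$ forces convergence from almost every initial estimate, and that no larger constant does.

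The closest global results assume restricted isometry. Call $\Psi(M)=\operatorname{tr}(M^TPMQ)$, with $P,Q>0$, a *Kronecker form*. Allowing for changes of coordinates in $x$ and $y$, the assumption is

$$(1-\delta)\Psi(M)\le\|M\|^2\le(1+\delta)\Psi(M)\quad\text{if }\operatorname{rank}M\le2.\tag{I.4}$$

There are no spurious local minima if $\delta<1/2$, and this is sharp in terms of $\delta$ [13], [14]; see [9] for recent work on higher ranks. We give a weaker sufficient condition for (I.1), which follows from either $\delta<1/2$ or $\rho<1/9$.

For small $\delta$, the algorithm converges from a spectral initial estimate [6]. Lee and Stöger [8] treated random initial estimates for Gaussian inputs, with $N$ exceeding $m+n$ by logarithmic factors. We treat random initial estimates using only (I.4) with $\delta\le1/16$. We also prove that (I.4) is necessary for uniform local speed. For Kronecker forms, the reduction of the algorithm to the power method is known [11].

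Section II deals with finite termination. Section III treats general local rates, and Section IV gives examples.

## II. A SPECIAL CASE: FINITE TERMINATION

We say that the algorithm *terminates* from $w_0$ if $M_{t+1}=M_t$ for some $t$. In this section the true value is fixed.

**Theorem 2.1:** Consider the cost (I.1) under (I.2).

1) If the algorithm terminates from a set of initial estimates of positive measure, then from every admissible initial estimate
$$M_t=M^*\quad\text{for all }t\ge\min(2m-1,2n).$$

2) For each integer $t_0$ with $2\le t_0\le\min(2m-1,2n)$, there is a problem with positive definite $\langle\cdot,\cdot\rangle$ in which almost every initial estimate needs exactly $t_0$ solves to reach $M^*$.

*Proof:* 1) For some $t$, the rational identity $M_{t+1}=M_t$ holds on a set of positive measure, and hence for all admissible $w_0$. Then $M_t$ is always stationary, so its cost has zero derivative with respect to $w_0$. This cost is a rational function and is therefore constant. Taking $w_0=x^*$ shows that the constant is zero. By (I.2), $M_t=M^*$.

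Let $V_s$ be the Zariski closure of the set of all $w_s$ obtained from admissible initial estimates. It is irreducible, being the closure of a rational image of $\mathbf R^m$. It contains the line through the corresponding true factor, and equals that line for large $s$. Since $w_2$ is itself admissible, $V_{s+2}\subseteq V_s$.

Moreover, $V_{s+1}$ is the closure of the image of $V_s\setminus\{0\}$ under one solve. If $V_{s+2}=V_s$, it follows that $V_{s+2j}=V_s$ for all $j$, so $V_s$ is already a line. Otherwise, irreducibility gives $\dim V_{s+2}<\dim V_s$. Because $\dim V_0=m$ and $\dim V_1\le n$, both $V_{2m-2}$ and $V_{2n-1}$ are lines. Once one factor has the true direction, the next solve returns $M^*$.

2) Take the first $L=t_0-1$ coordinates in the path

$$x_2\to y_2\to x_3\to y_3\to\cdots.$$

They exist because $L\le\min(2m-2,2n-1)$. Let $M^*=e_1e_1^T$ and, summing over the arrows of this path,

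$$\|M\|^2=\|M\|_F^2+\sum_{x_k\to y_j}M_{1k}M_{jk}+\sum_{y_j\to x_k}M_{j1}M_{jk}.$$

Each entry occurs in at most one cross term, so the form is positive definite. Also $T=e_1e_1^T$. For $j\ge2$, the normal equation for $y_j$ is

$$2G_{jj}(x)y_j+x_k^2y_1=0\quad\text{if }x_k\to y_j,$$

and is $G_{jj}(x)y_j=0$ if $y_j$ has no predecessor. Since the solution $y$ is nonzero, $y_1\ne0$. Thus $y_j$ is nonzero exactly when it has a nonzero predecessor. The same holds for $x_k$, $k\ge2$.

Suppose all entries of $w_0$ are nonzero. Apart from the first entry, the nonzero entries of $w_t$, $t\geq1$, are then exactly its coordinates at path positions greater than $t$. Hence $w_t$ has the true direction if and only if $t\ge L$, and $M^*$ is first reached at solve $L+1$. ■

Corollary 3.1 will show that, for given inputs, such runs of more than two solves occur only for a null set of true values.

## III. GENERAL CASES

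### A. Reduction to Blocks

A *block* is the four-dimensional space $\mathcal B=\operatorname{span}\{yx^T:y\in E,\ x\in F\}$, where $E$ and $F$ are planes. Any two rank-one matrices lie in a common block. By (I.2), $\langle\cdot,\cdot\rangle$ is an inner product on each block.

Bases of $E$ and $F$ identify $\mathcal B$ with the $2\times2$ matrices. Define a self-adjoint operator $D$ on $\mathcal B$ by

$$\langle M,DM\rangle=\det M.$$

The determinant has signature $(2,2)$, so the eigenvalues of $D$ can be written

$$\alpha_1\ge\alpha_2>0>-\beta_2\ge-\beta_1.$$

Changing the bases multiplies $D$ by a nonzero scalar. A negative scalar exchanges the roles of $\alpha$ and $\beta$.

At a rank-one matrix $M=yx^T\in\mathcal B$, the tangent space $\{\eta x^T+y\xi^T:\eta\in E,\ \xi\in F\}$ is the orthogonal complement of $DM$ in $\mathcal B$. When $\|M\|=1$, write $\omega_k=\langle M,D^kM\rangle$. Then $\omega_1=0$ and $\omega_2>0$.

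**Lemma 3.1:**

1) $\kappa=\max_{\mathcal B}\max(\alpha_1/\beta_2,\ \beta_1/\alpha_2)$.

2) For every unit rank-one $M\in\mathcal B$, $\ \omega_3/\omega_2\le\alpha_1-\beta_2$.

3) Under (I.4), the ratio of any two of $\alpha_1,\alpha_2,\beta_1,\beta_2$ is at most $(1+\delta)/(1-\delta)$.

*Proof:* Let $u,v$ be unit vectors spanning $\mathcal X_M\cap\mathcal B$ and $\mathcal Y_M\cap\mathcal B$, and put $c=\langle u,v\rangle$. Maximizing $|c|$ over $M$ and $\mathcal B$ gives $\tau$.

The vectors $u,v$ span $W=\{M,DM\}^\perp\subset\mathcal B$. Both have determinant zero, and $b=\langle u,Dv\rangle\ne0$ because $u+v$ has rank two. The compression of $D$ to $W$ therefore has eigenvectors $u\pm v$, with eigenvalues $b/(1+c)$ and $-b/(1-c)$. Calling these eigenvalues $\mu>0>-\nu$ in the appropriate order, we have

$$|c|=|\mu-\nu|/(\mu+\nu).$$

Use the orthonormal basis formed by $M$, $DM/\sqrt{\omega_2}$ and a basis of $W$. The first column of $D$ is $(0,\sqrt{\omega_2},0,0)^T$, and its second diagonal entry is $\omega_3/\omega_2$. Hence

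$$\operatorname{tr}D=\omega_3/\omega_2+\mu-\nu,\qquad\det D=\omega_2\mu\nu,$$

which gives

$$\frac{4c^2}{1-c^2}=\frac{(\omega_2\operatorname{tr}D-\omega_3)^2}{\omega_2\det D}.\tag{III.5}$$

The squared coordinates of $M$ in an eigenbasis of $D$ range over the polytope of nonnegative vectors with $\omega_0=1$ and $\omega_1=0$. Each $\omega_k$ is linear on this polytope. The right side of (III.5) is a square divided by a positive linear function, so it is convex and attains its maximum at a vertex.

The four vertices are supported on the four pairs of eigenvalues $(\alpha_i,-\beta_j)$. At such a vertex, $M$ and $DM$ span the plane of the two corresponding eigenvectors. Thus $\mu$ and $-\nu$ are the other two eigenvalues, which proves 1). At the same vertex, $\omega_3=(\alpha_i-\beta_j)\omega_2$. The linear inequality $\omega_3\le(\alpha_1-\beta_2)\omega_2$ therefore holds on the whole polytope, which proves 2).

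For 3), choose bases of $E$ and $F$ orthonormal for $P$ and $Q$. Relative to $\Psi$, the determinant has eigenvalues $\pm1/2$, each twice. By the Courant–Fischer theorem, all four numbers lie between $1/(2+2\delta)$ and $1/(2-2\delta)$. ■

### B. Global Convergence

**Theorem 3.1:** Assume (I.2), and suppose that every block satisfies

$$\alpha_1<2\alpha_2+\beta_2,\qquad\beta_1<2\beta_2+\alpha_2.\tag{III.6}$$

Then the following hold for every true value.

1) The Hessian of $J$ has a negative eigenvalue at every stationary point with $yx^T\notin\{0,M^*\}$. Every local minimum satisfies $yx^T=M^*$.

2) $M_t\to M^*$ from almost every initial estimate.

Condition (III.6) holds if $\rho<1/9$. It also holds if (I.4) holds with $\delta<1/2$. On the other hand, every value $\rho\in(1/9,1)$ occurs in a problem with $m=n=2$ for which both conclusions fail.

*Proof:* If $\rho<1/9$, then $\kappa<2$, and Lemma 3.1 gives $\alpha_1<2\beta_2<2\alpha_2+\beta_2$. If $\delta<1/2$, it gives $\alpha_1<3\min(\alpha_2,\beta_2)\le2\alpha_2+\beta_2$. The other inequality in (III.6) follows by symmetry. The last assertion of the theorem is proved in Example 1.

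1) Let $M=yx^T\notin\{0,M^*\}$ be stationary. Rescaling $M$ and $M^*$ together, assume $\|M\|=1$. Choose a block containing both. The residual is orthogonal to the tangent space, so

$$M^*=M+sDM\quad\text{for some }s\ne0.$$

Since $0=\det M^*=2s\omega_2+s^2\omega_3$, we have $\omega_3\ne0$ and $s=-2\omega_2/\omega_3$. Replacing $D$ by $-D$ if necessary, assume $\omega_3>0$. Lemma 3.1 and (III.6) give $\omega_3/\omega_2<2\alpha_2$, that is, $s<-1/\alpha_2$.

The three-dimensional tangent space meets the two-dimensional positive spectral subspace of $D$. Hence it contains a unit vector $Z=\eta x^T+y\xi^T$ with $\langle Z,DZ\rangle\ge\alpha_2$. The matrices

$$(y+h\eta)(x+h\xi)^T=M+hZ+h^2\eta\xi^T$$

have determinant zero. The coefficient of $h^2$ in this identity gives $2\langle DM,\eta\xi^T\rangle=-\langle Z,DZ\rangle$. Consequently,

$$J(x+h\xi,y+h\eta)=J(x,y)+h^2\big(1+s\langle Z,DZ\rangle\big)+O(h^3),$$

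and the coefficient of $h^2$ is negative.

A point $(x,0)$ is not a local minimum either: choose $x'$ near $x$ with $Tx'\ne0$, and take $y$ to be a small positive multiple of $Tx'$. The case $(0,y)$ is symmetric.

2) We combine the Łojasiewicz argument of [1] with the saddle-avoidance argument of [7]. The latter needs an extra step, since the derivative of $S$ may be singular everywhere.

*The estimates converge.* They stay in a compact set of rank-one matrices, and by Pythagoras

$$J(M_t)-J(M_{t+1})=\|M_{t+1}-M_t\|^2.$$

The residual $M^*-M_t$ is orthogonal to $M_t$ and to one of $\mathcal X_{M_t},\mathcal Y_{M_t}$. Its projection on the other is $M_{t+1}-M_t$. The gradient on the manifold of rank-one matrices therefore satisfies

$$\|\operatorname{grad}J(M_t)\|\le2(1-\tau^2)^{-1/2}\|M_{t+1}-M_t\|.$$

Put $g_t=J(M_t)-\lim_sJ(M_s)$. If some $g_t$ is zero, the sequence is eventually constant. Otherwise, the Łojasiewicz inequality for analytic functions, applied near the compact set of accumulation points, gives $c>0$ and $\theta\in(0,1)$ with $\|\operatorname{grad}J(M_t)\|\ge cg_t^{1-\theta}$ for large $t$. By concavity,

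$$g_t^\theta-g_{t+1}^\theta\ge\theta g_t^{\theta-1}\|M_{t+1}-M_t\|^2\ge c'\|M_{t+1}-M_t\|$$

with $c'>0$. Thus $M_t$ converges to a nonzero stationary point. If the limit is not $M^*$, then by 1) the Schur complement $J_{xx}-J_{xy}J_{yy}^{-1}J_{yx}$ has a negative eigenvalue there. By (I.3), the derivative of $S$ has an eigenvalue greater than one. Call such a fixed point of $S$ *unstable*.

*Few orbits stay near an unstable point.* In a chart, split each vector $\Delta$ as $\Delta_++\Delta_0$, according to the eigenvalues greater than one and those in $[0,1]$. On a sufficiently small ball $O$, the nonlinear part of $S$ has an arbitrarily small Lipschitz constant. For differences of points of $O$, the map $S$ then preserves the inequality $|\Delta_0|\le|\Delta_+|$ and, under it, expands $|\Delta_+|$ by a fixed factor greater than one. Hence

$$K_O=\{u:S^k(u)\in O\text{ for all }k\ge0\}$$

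meets each translate of the expanding subspace at most once. By Fubini's theorem it is null. Countably many such balls cover the unstable points, so it remains to show that each $S^{-l}(K_O)$ is null.

*Few orbits enter $K_O$.* The derivative of the rational map $S^k$ has its maximal rank $r_k$ almost everywhere. The sequence $r_k$ is nonincreasing, so $r_k=r$ for all $k\ge k_0$. If there is an unstable point, then $r\ge1$. Discard the null set on which some $S^k$ has less than maximal rank.

Let $u$ be a remaining point with $v=S^l(u)\in K_O$. By the chain rule, $S^{k_0}$ has rank $r$ at $v$, and hence near $v$. It therefore maps a small neighborhood $O'$ of $v$ submersively onto an $r$-dimensional submanifold $\Sigma$. Choose $O'$ so that $S^k(O')\subset O$ for $k\le k_0$. Every point of $O'$ that $S^{k_0}$ maps into $K_O$ then belongs to $K_O$. It follows that $\Sigma\cap K_O$ is null in $\Sigma$.

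Near $u$, the map $S^{k_0+l}$ is a submersion into $\Sigma$, and it sends $S^{-l}(K_O)$ into $\Sigma\cap K_O$. Thus $S^{-l}(K_O)$ is null near $u$. A countable covering completes the proof. ■

### C. Local Speed Forces Restricted Isometry

The next result shows that $\sqrt\rho$ and the best restricted isometry constant agree up to a factor of seven, in all dimensions.

**Theorem 3.2:** Assume (I.2). Whenever (I.4) holds, $\tau\le\delta$. Conversely, (I.4) holds for some Kronecker form with

$$\frac{1+\delta}{1-\delta}=\kappa^7,\qquad\text{so that}\quad\delta\le7\tau.$$

One may take $Q=H(\bar y)$ for any fixed $\bar y\ne0$.

*Proof:* The first assertion follows from parts 1) and 3) of Lemma 3.1.

For the converse, fix a block and put $\Psi_{\mathcal B}(M)=\langle M,(D^2)^{1/2}M\rangle$. In rescaled eigencoordinates,

$$\det M=z_1^2+z_2^2-z_3^2-z_4^2,\qquad\Psi_{\mathcal B}(M)=z_1^2+z_2^2+z_3^2+z_4^2.$$

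The invertible linear map

$$M\mapsto\begin{pmatrix}z_1+z_3&z_2+z_4\\z_4-z_2&z_1-z_3\end{pmatrix}$$

preserves the determinant. By the Frobenius–Dieudonné theorem [5], every such map is $M\mapsto UMV$ or $M\mapsto UM^TV$, with $U,V$ invertible. The image has squared Frobenius norm $2\Psi_{\mathcal B}(M)$, so $\Psi_{\mathcal B}$ is a Kronecker form on $\mathcal B$.

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest of the numbers $1/\alpha_i$, $1/\beta_j$. On $\mathcal B$, the ratio $\|M\|^2/\Psi_{\mathcal B}(M)$ lies in $[\lambda_-,\lambda_+]$. For rank-one $M$ we have $z_1^2+z_2^2=z_3^2+z_4^2$, so the ratio lies between

$$l=\tfrac12(1/\alpha_1+1/\beta_1)\quad\text{and}\quad h=\tfrac12(1/\alpha_2+1/\beta_2).$$

By Lemma 3.1, each $\alpha_i$ is within a factor $\kappa$ of each $\beta_j$. Hence $\alpha_1/\alpha_2$ and $\beta_1/\beta_2$ are at most $\kappa^2$, and

$$h\le\kappa l,\qquad l\ge\tfrac12(\kappa^{-1}+\kappa^{-2})\lambda_+,\qquad h\le\tfrac12(\kappa+\kappa^2)\lambda_-.\tag{III.7}$$

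Fix nonzero $\bar x,\bar y$, and let $\Psi$ be the Kronecker form with $P=G(\bar x)/\|\bar y\bar x^T\|^2$ and $Q=H(\bar y)$. Then

$$\frac{\|yx^T\|^2}{\Psi(yx^T)}=\frac{\|yx^T\|^2\,\|\bar y\bar x^T\|^2}{\|y\bar x^T\|^2\,\|\bar yx^T\|^2}.$$

The four matrices on the right lie in one block, and the corresponding quotient for $\Psi_{\mathcal B}$ equals one. Since $h\le\kappa l$, the displayed quotient lies in $[\kappa^{-2},\kappa^2]$.

On the rank-one matrices of any block, we now have

$$\frac{\Psi}{\kappa^2h}\le\Psi_{\mathcal B}\le\frac{\kappa^2\Psi}{l}.$$

Two Kronecker forms are simultaneously diagonalized by a basis of rank-one matrices, so these inequalities hold on the whole block. Every matrix of rank at most two lies in a block. By (III.7), it satisfies

$$\frac{2}{\kappa^3(\kappa+1)}\Psi(M)\le\|M\|^2\le\frac{2\kappa^4}{\kappa+1}\Psi(M).$$

The two constants have ratio $\kappa^7$. Rescaling $P$ gives (I.4) with $\delta=\tanh(7\operatorname{artanh}\tau)\le7\tau$. ■

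The case $\tau=0$ gives the converse of the one-step theorem of [3].

**Corollary 3.1:** Assume (I.2). If $\|\cdot\|^2$ is a Kronecker form, then $M_2=M^*$ for every true value and every admissible initial estimate. Otherwise, for almost every $(x^*,y^*)$, the local rate is positive and the algorithm terminates only from a null set of initial estimates.

*Proof:* For a Kronecker form, $Y(x)=(x^TQx^*/x^TQx)\,y^*$, which proves the first assertion.

If $\tau=0$, Theorem 3.2 gives $\|M\|^2=\Psi(M)$ in rank at most two, and polarization extends this to all $M$. So a form that is not Kronecker has $\tau>0$. For $M=yx^T$, the condition $\tau(M)=0$ says that

$$\langle y\xi^T,\eta x^T\rangle\|M\|^2=\langle y\xi^T,M\rangle\langle\eta x^T,M\rangle\quad\text{for all }\xi,\eta.$$

These equations are polynomial in $(x,y)$. They fail somewhere, and hence almost everywhere.

Finally, termination from a set of positive measure makes some $S^k$ constant, by Theorem 2.1. The derivative of $S$ at the true value is then nilpotent, so $\tau(M^*)=0$. ■

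### D. Random Initial Estimates

We now bound the total number of solves. As in [6], the algorithm is viewed as a perturbed power method. The initial phase is handled by Hadamard's invariant cone argument, applied to pairs of initial estimates.

**Theorem 3.3:** Suppose (I.4) holds with $\delta\le1/16$, and let $w_0$ be Gaussian with mean zero and covariance $Q^{-1}$. For every true value, every $t\ge1$ and every $\varepsilon>0$,

$$\Pr\{\|M_{t+1}-M^*\|>\varepsilon\|M^*\|\}\le\frac{\sqrt m}{\varepsilon}(8\delta)^t.$$

In particular, if $\tau\le1/112$ and $w_0$ has covariance $H(\bar y)^{-1}$ for a fixed $\bar y\neq0$, the bound holds with $56\tau$ in place of $8\delta$.

*Proof:* After changing coordinates and rescaling $M^*$, we may take $P,Q$ to be identity matrices and $|x^*|=|y^*|=1$. For rank-one $M,M'$, applying (I.4) on their span gives

$$|\langle M,M'\rangle-\operatorname{tr}(M^TM')|\le\delta\|M\|_F\|M'\|_F.$$

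Hence $T=M^*+R$ with $|R|\le\delta$. Also $G(x)=|x|^2I+\Gamma(x,x)$, where $\Gamma$ is bilinear and $|\Gamma(x,x')|\le\delta|x||x'|$. Write $\hat\Gamma=\Gamma(x/|x|,x/|x|)$, and rescale the solve $Y$ to

$$F(x)=|x|^2Y(x)=(I+\hat\Gamma)^{-1}Tx,\qquad F(0)=0.$$

The derivative of $F(x)-M^*x$ in a direction $\xi$ is

$$(I+\hat\Gamma)^{-1}(R-\hat\Gamma M^*)\xi-(I+\hat\Gamma)^{-1}\hat\Gamma'(I+\hat\Gamma)^{-1}Tx,$$

where $|\hat\Gamma'|\le2\delta|\xi|/|x|$. Thus $F(x)-M^*x$ is globally Lipschitz with constant

$$\ell=\frac{2\delta}{1-\delta}+\frac{2\delta(1+\delta)}{(1-\delta)^2}=\frac{4\delta}{(1-\delta)^2}<\frac12.$$

Moreover, $F(sx^*)=sy^*$. The same statements hold for the rescaled solve $X$, with the factors exchanged.

Run the rescaled solves, which produce the same directions as the algorithm. Write the $t$th vector as $s_tc_t+h_t$, where $c_t$ is the corresponding true factor and $h_t^Tc_t=0$. Comparing the images of this vector and of $s_tc_t$ gives $|h_{t+1}|\le\ell|h_t|$. Therefore

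$$|h_t|\le\ell^t|h_0|.\tag{III.8}$$

Next compare two runs with the same $h_0$, and let $\Delta$ denote their difference. Suppose $|\Delta h_t|\le|\Delta s_t|$, as is true for $t=0$. The next difference lies within distance $\sqrt2\,\ell|\Delta s_t|\le|\Delta s_t|/\sqrt2$ of $(\Delta s_t)c_{t+1}$. It therefore satisfies the same cone inequality, and induction gives

$$|\Delta s_t|\ge(1-\sqrt2\,\ell)^t|\Delta s_0|.$$

Given $h_0$, the variable $s_0$ is standard normal. Hence, for $a\geq0$,

$$\Pr\{|s_t|\le a\mid h_0\}\le\sqrt{2/\pi}\;a\,(1-\sqrt2\,\ell)^{-t}.\tag{III.9}$$

The estimate $M_{t+1}$ is the best approximation of $M^*$ having the factor $w_t$. Comparing it with the best such approximation in the Frobenius norm gives

$$\frac{\|M_{t+1}-M^*\|}{\|M^*\|}\le b\,\frac{|h_t|}{|s_t|},\qquad b=\sqrt{\frac{1+\delta}{1-\delta}}.$$

In view of (III.8), apply (III.9) with $a=b\ell^t|h_0|/\varepsilon$, and average using $\mathbf E|h_0|\le\sqrt m$. For $\delta\le1/16$ we have $b\sqrt{2/\pi}<1$ and $\ell/(1-\sqrt2\,\ell)\le8\delta$, which proves the bound. The last assertion follows from Theorem 3.2. ■

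For $\delta=0$ and $t=1$, this is again convergence in one step. It also applies to finite noise-free samples with independent standard Gaussian entries. There are absolute constants $C,c>0$ such that $N\ge C(m+n)$ gives (I.4), with $\Psi=\|\cdot\|_F^2$ and $\delta=1/16$, with probability at least $1-Ce^{-cN}$ [4]. On this event, $O(\log(m/(\varepsilon p)))$ solves reach relative error $\varepsilon$ with probability at least $1-p$ over the initial estimate. Thus convergence in logarithmically many steps does not need the logarithmic oversampling of [8].

## IV. EXAMPLES

*Example 1 (the constant 1/9):* Let $m=n=2$ and $c>1$. Four equations give the form

$$\|M\|^2=c^{-1}(M_{11}+M_{22})^2+c(M_{12}-M_{21})^2+(M_{11}-M_{22})^2+(M_{12}+M_{21})^2.$$

The same four squares, with coefficients $1,1,-1,-1$, sum to $4\det M$. So the eigenvalues of $D$ are proportional to $c,\ 1/c,\ -1,\ -1$, and Lemma 3.1 gives

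$$\kappa=c,\qquad\rho=\Big(\frac{c-1}{c+1}\Big)^2.$$

Take $M^*=e_2e_2^T$ and parametrize rank-one matrices by

$$M=\begin{pmatrix}p&u\\v&uv/p\end{pmatrix}.$$

The point $p=-\tau$, $u=v=0$ is stationary, and the quadratic part of $J$ there is

$$\Big(1+\frac1c\Big)(p+\tau)^2+\Big(c-\frac2{c-1}\Big)(u-v)^2+\Big(1+\frac2{c-1}\Big)(u+v)^2.$$

This is positive definite exactly when $c>2$, that is, when $\rho>1/9$. The point is then a spurious strict local minimum. By (I.3), the derivative of $S$ there has all its eigenvalues in $[0,1)$, so the point attracts an open set of initial estimates. This completes the proof of Theorem 3.1.

By Lemma 3.1, any instance of (I.4) for this form has $(1+\delta)/(1-\delta)\ge c^2$. For $\sqrt3\le c<2$, the condition $\delta<1/2$ therefore fails in every coordinate system, while $\rho<1/9$ and Theorem 3.1 applies.

*Example 2 (Hammerstein models):* Let $a_{jk}(i)=g_k(u_{i-j})$, where $g_1,\dots,g_m$ are the orthonormal Hermite polynomials of degrees $1,\dots,m$. We compare the large-sample costs of two stationary inputs. Both have standard normal marginals and autocorrelation $p^{|h|}$, with $0<p<1$.

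In the first, $u_i$ repeats $u_{i-1}$ with probability $p$ and is otherwise drawn afresh. Then $\mathbf E\,g_k(u_i)g_l(u_{i+h})$ is $p^{|h|}$ for $k=l$ and zero otherwise. The form is Kronecker, so the algorithm converges in one step however strong the correlation is.

The second is the Gaussian autoregressive input. The same expectation is now $p^{k|h|}$ for $k=l$ and zero otherwise. The covariance matrices for $k=1$ and $k=2$ are not proportional, so the form is not Kronecker. By Corollary 3.1, for almost every system and almost every initial estimate, the algorithm never terminates.

Three points are left open. Theorem 3.1 does not decide the boundary case $\rho=1/9$. The best exponent in Theorem 3.2 lies between 2, by Example 1, and 7. Finally, the step bound of Theorem 3.3 is proved only for small rates, and we do not know whether such a bound holds throughout $\rho<1/9$.
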